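# Identifying Language-Controlled Components without a Shared Mixing Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theorem for WM3C (Wang & Huang, 2025) assumes that all tasks share one mixing function. The model that is trained makes no such assumption: its decoder reads the task, and the encoder of each component reads that component's word. We ask whether this word-conditioned model is identifiable. Under the original assumptions it need not be, and it can fit every task but one while mispredicting the last. For generic word-conditioned encoders, however, independence alone identifies the components, whatever the latent dynamics. An $n_i$-dimensional component of an $n$-dimensional state is identified once $(n_i+1)(n-n_i)+1$ words have each been seen in the same $n_i+1$ disjoint contexts. The argument is local in observation space, and for local identification neither number can be lowered by one. Consequently, a number of tasks linear in the vocabulary sizes identifies the components of all word combinations.

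## 1 Introduction

A compositional world model should be able to learn *push* from some tasks and *mug* from others, and then predict *push mug*. Wang & Huang (2025) formalize this by letting each slot of an instruction control one block of the latent state. They show that an $n_i$-dimensional block is identifiable from $n_i+1$ words that change its distribution sufficiently.

Their proof follows nonlinear ICA with auxiliary variables (Hyvärinen et al., 2019; Khemakhem et al., 2020). One subtracts the log-densities of two tasks, and the unknown Jacobian cancels because the mixing function is shared.

A word can also change what its component measures. The object component of *push mug* describes the mug, and that of *push puck* describes the puck, even in the same image. The WM3C architecture allows this, since its $i$-th representation model receives the $i$-th word and its decoder receives a task embedding. Each task then has its own Jacobian, and nothing cancels.

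This raises a question: *can components be identified when tasks share only the encoders of their common words?*

We show that they can. The mixing is nonlinear and differs in every task, and samples from different tasks are unpaired. The latent state may even be i.i.d. standard Gaussian in all tasks. To our knowledge, no earlier identifiability theorem covers this situation (Appendix A.1).

## 2 World Models with Word-Conditioned Components

We first describe the model and show that the existing assumptions do not identify it. We then state the identification theorem, its converse, and the consequence for unseen tasks. All proofs are in the appendix.

### 2.1 Motivation and Intuitions

There are $m\ge2$ slots with disjoint finite vocabularies $V_1,\dots,V_m$. A *task* is a tuple $l\in\prod_iV_i$. The latent state is $s_t=(c_{1,t},\dots,c_{m,t})$, where $c_{i,t}\in\mathbb R^{n_i}$ and $n=\sum_in_i$.

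Each word $v\in V_i$ has a smooth *encoder* $f_v:\mathbb R^n\to\mathbb R^{n_i}$. It also has a transition density $p_v(c\mid s,a)$ that is positive and smooth in $c$. For every task, $F_l=(f_{l_1},\dots,f_{l_m})$ is a diffeomorphism of $\mathbb R^n$. Observations are generated by

$$o_t=F_l^{-1}(s_t),\qquad c_{i,t}\sim p_{l_i}(\,\cdot\mid s_{t-1},a_{t-1})\ \text{ independently over } i. \tag{1}$$

This idealizes WM3C by making its encoder and decoder deterministic and mutually inverse. Shared mixing is the special case in which $f_v$ depends only on the slot of $v$.

An estimated model $(\hat f_v,\hat p_v)$ of the form (1) *fits* a task if it gives the true density of $o_t$ for all $o_{t-1}$ and $a_{t-1}$.

**Proposition 1** (Failure under shared mixing). *Let $n_i\ge2$ and $|V_i|\ge n_i+1$ for all $i$. There is a world satisfying the assumptions of Wang & Huang (2025, Theorem 1) with the following property. For every task $l^\ast$, some model of the form (1) fits all tasks except $l^\ast$ and recovers none of the components of $l^\ast$.*

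The counterexample rotates each component by an angle that depends on the next one. Such a rotation goes unnoticed because the next component is the same function of the observation in every task. If that function changes with the word, one distortion has to go unnoticed against several different partners. Each task then imposes a new differential equation, and we show that no distortion survives once the equations outnumber the unknown functions.

### 2.2 Identifiability Theory

Fix a state $s^\ast$ and an action $a^\ast$, and put $u_v=\log p_v(\cdot\mid s^\ast,a^\ast)$. In task $l$, the log-density of $o_t$ given $o_{t-1}=F_l^{-1}(s^\ast)$ and $a_{t-1}=a^\ast$ is

$$L_l=\log|\det DF_l|+\sum_iu_{l_i}\circ f_{l_i}. \tag{2}$$

Let $E_v(o)$ be the row space of $Df_v(o)$, and define $\hat E_v(o)$ likewise.

**Definition 1** (Identifiability). Let $T$ be the set of training tasks. A word $v$ is *block-wise identifiable* if every model that fits $T$ has $\hat f_v=h_v\circ f_v$ for a diffeomorphism $h_v$.

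A *local factorization* on an open set $O$ is a family of smooth maps $\hat f_v:O\to\mathbb R^{n_i}$ such that, for each $l\in T$, the matrix $D\hat F_l$ is invertible and

$$L_l=\log|\det D\hat F_l|+\sum_i\hat u_{l,i}\circ\hat f_{l_i}\quad\text{on }O \tag{3}$$

for some smooth functions $\hat u_{l,i}$. The word $v$ is *locally identifiable* if $\hat E_v=E_v$ in every local factorization on every open set.

The functions $\hat u_{l,i}$ may depend on the whole task, so (3) asks only that the estimated components be independent. Local identifiability implies block-wise identifiability (Appendix A.3).

The *$R$-jet* of a map at a point is its vector of Taylor coefficients up to order $R$.

**Definition 2** (Generic encoders). A statement holds *for generic encoders* if there are an integer $R$ and a σ-compact Lebesgue-null set $\mathcal N$ of $R$-jets such that the statement holds whenever the joint jet of $(f_v)_v$ avoids $\mathcal N$ at a dense set of observations. The set $\mathcal N$ may depend on $T$ and on the $u_v$.

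For example, let $\pi_i$ be the projection onto the $i$-th block of coordinates, and put $f_v(o)=\pi_i(o)+e^{-|o|^2}q_v(o)$. Here $q_v$ is a polynomial map of degree $R$ with independent coefficients uniform on $[-\varepsilon,\varepsilon]$. For small $\varepsilon$, every $F_l$ is a diffeomorphism. The jet at each rational point has a density, so these encoders are generic almost surely. Arbitrarily weak dependence on the words is therefore enough.

A *context* for slot $i$ is a choice of one word in every other slot. Contexts are *disjoint* if they share no word, which is automatic for distinct contexts when $m=2$. A word $v\in V_i$ and a context $b$ form a task $(v,b)$.

**Theorem 1.** *Let the data follow (1), with arbitrary transition densities. Fix a slot $i$ and assume:*

1. *$B$ is a set of $n_i+1$ pairwise disjoint contexts for slot $i$.*
2. *$A\subseteq V_i$ has at least $(n_i+1)(n-n_i)+1$ words.*
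3. *$T$ contains $A\times B$.*

*Then, for generic encoders, every word of $A$ is locally and block-wise identifiable. If $m=2$, so is every word of $B$.*

With two scalar components, three verbs and two objects suffice. The theorem needs neither variability of the latent distributions nor independence within a block. Both of its numbers are exact.

**Theorem 2.** *Let the $f_v$ and $u_v$ be real analytic. For generic encoders:*

1. *A word of slot $i$ that occurs in at most $n_i$ training tasks, with pairwise disjoint contexts, is not locally identifiable, whatever the other training tasks are.*
2. *If $T=A\times B$, with $B$ as in Theorem 1 and $|A|=(n_i+1)(n-n_i)$, then some word of $A$ is not locally identifiable.*

### 2.3 Composing Unseen Tasks

Suppose that $|V_i|>(n_i+1)(n-n_i)$ for every $i$. Then $|V_j|>2n_i$ for $j\ne i$, so each slot $i$ has a set $B_i$ of $n_i+1$ disjoint contexts. We train on

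$$T=\bigcup_iV_i\times B_i,\qquad |T|\le\sum_i(n_i+1)|V_i|. \tag{4}$$

Predicting dynamics also requires the maps $h_v$ of one slot to be compatible, because other components read the reparametrized state. Say that a word $w\notin V_j$ *confuses* $c,c'\in\mathbb R^{n_j}$ if $p_w(\cdot\mid s,a)$ is unchanged when block $j$ of $s$ is changed from $c$ to $c'$, for all values of the other blocks and of $a$.

**Theorem 3.** *For generic encoders, the training set (4) makes every word block-wise identifiable. Suppose also that, for each $j$, every pair confused by all words occurring in $B_j$ is confused by all words outside $V_j$. Then every model that fits $T$ fits all $\prod_i|V_i|$ tasks.*

The extra condition holds for slot $j$ if the words occurring in $B_j$ jointly distinguish all values of $c_j$. It also holds if $c_j$ influences no other component.

## 3 Conclusion

A shared mixing function is not needed to identify language-controlled components. Generically, it is enough that a word is encoded in the same way wherever it occurs and is seen in sufficiently many contexts.

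Our results concern exact densities on a common observation space and give no sample complexity. They do not cover the Meta-World split of Wang & Huang, in which no two verbs share two objects. Theorem 2 concerns local identification, so a global argument might need fewer tasks. We also leave open how far additional contexts can reduce the required vocabulary.

## A Appendix

### A.1 Related Work

**Identification from several distributions.** The closest work is Wang & Huang (2025). Like Hyvärinen et al. (2019), Khemakhem et al. (2020) and Ng et al. (2026), it fixes the mixing function and varies the latent distribution. Multi-view results allow different nonlinear mixings but need paired samples (Gresele et al., 2019; Daunhawer et al., 2023). Sturma et al. (2023) treat unpaired domains with different linear mixings, and Xu et al. (2026) treat domain-specific rescalings of one linear mixing. Temporal methods can work within a single task, but they need sufficiently rich dynamics (Hyvärinen & Morioka, 2017; Yao et al., 2022).

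**Compositional generalization.** Mahajan et al. (2025) extrapolate to new combinations when log-densities are additive over attributes. Von Kügelgen et al. (2025) assume additive latent shifts and a shared decoder. Neither result applies to (2), where the determinant couples the words.

**Techniques.** The rotations in Proposition 1 are of the kind used by Hyvärinen & Pajunen (1999). Lemmas 1 and 2 are standard jet and transversality arguments in the tradition of Thom (see Gromov, 1986). Giving unknowns different differential orders, as in Appendix A.4, goes back to Douglis & Nirenberg (1955).

### A.2 Proof of Proposition 1

Let every $F_l$ be the identity and let $p_v(\cdot\mid s,a)=N(\nu_v,I)$. Choose the means so that each slot has $n_i+1$ affinely independent ones. The rows of Wang & Huang's variability matrix are differences of these means, so it is invertible. Their other assumptions are immediate.

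After a translation, the words of $l^\ast$ have mean zero. Let $\mathrm{Rot}(\vartheta)$ rotate the first two coordinates by $\vartheta$, and let $\rho$ be smooth, compactly supported and equal to $1$ near $1$. Change only the encoders of the words of $l^\ast$:

$$\hat f_{l^\ast_i}(c_1,\dots,c_m)=\mathrm{Rot}\big(\varepsilon\,\rho(|c_i|^2)\sin c_{i+1}^{(1)}\big)\,c_i .$$

Indices are cyclic, and $c^{(1)}$ is the first coordinate of $c$. Each $\hat F_l-\mathrm{id}$ has Lipschitz constant $O(\varepsilon)$, so $\hat F_l$ is a diffeomorphism for small $\varepsilon>0$. The changed encoders preserve $|c_i|$. Hence the ratio of the estimated density to the true density is $\det D\hat F_l$.

The diagonal blocks of $D\hat F_l$ have determinant one, as cylindrical coordinates show. If $l\ne l^\ast$, some slot is unchanged, so $D\hat F_l$ is block triangular after reordering the slots. Thus the model fits $l$.

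For $l^\ast$, evaluate at the point where every $c_i=(0,1,0,\dots,0)$. The Jacobian is $I-\varepsilon C$ on the $m$ first coordinates, where $C$ is a cyclic permutation matrix, and it is the identity on the remaining coordinates. Its determinant is $1-\varepsilon^m\ne1$, so the model does not fit $l^\ast$. Each $\hat f_{l_i^\ast}$ depends on $c_{i+1}$ and is therefore not a function of $c_i$ alone. ∎

### A.3 Proof of Theorem 1

Put $k=n_i$ and $k'=n-k$. For a context $b$, let $f_b:\mathbb R^n\to\mathbb R^{k'}$ stack the encoders of its words. Let $u_b$ be the sum of their log-densities and $E_b$ the row space of $Df_b$. We call the elements of $A\cup B$ *blocks*. Since the contexts are disjoint, the jets of different blocks are independent variables.

Write

$$\Lambda(f,f';u,u')=\log|\det D(f,f')|+u\circ f+u'\circ f'.$$

Grouping the terms of each context, (3) gives

$$\Lambda(f_v,f_b;u_v,u_b)=\Lambda(\hat f_v,\hat f_b;\hat u_{vb},\hat u'_{vb})\qquad(v\in A,\ b\in B). \tag{5}$$

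These equations are invariant under translation of the observation. We therefore use coordinates $x$ centered at the point under study. By (5) to order $r$ we mean equality of the $r$-jets of its two sides at $0$.

Each row vector $\zeta\in\mathbb R^n$ decomposes uniquely as

$$\zeta=\alpha_{vb}(\zeta)\,Df_v(0)+\beta_{vb}(\zeta)\,Df_b(0).$$

Thus $\ker\alpha_{vb}=E_b$ and $\ker\beta_{vb}=E_v$. Define $\hat\alpha_{vb}$ and $\hat\beta_{vb}$ likewise.

The *symbol* of an operator $\phi\mapsto\sum_jC_j\partial_j\phi+C_0\phi$ at $\zeta$ is $\sum_j\zeta_jC_j(0)$. With $F=(f_v,f_b)$, the derivative of $\Lambda$ in the direction $F+\varepsilon\phi$ is $\operatorname{tr}((DF)^{-1}D\phi)$ plus a term of order zero. Its symbol is therefore

$$\zeta\,DF(0)^{-1}=\big(\alpha_{vb}(\zeta),\beta_{vb}(\zeta)\big). \tag{6}$$

We will use a reference configuration, depending on vectors $\mu_b\in\mathbb R^k$:

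$$Df_v=(I_k,0),\qquad Df_b=(-M_b,I_{k'}),\qquad\zeta_0=dx_{k+1}. \tag{7}$$

Here $M_b$ has first row $\mu_b$ and all other rows zero. In this configuration $\alpha_{vb}(\zeta_0)=\mu_b$.

**Lemma 1.** *Suppose a first-order linear operator with smooth $q\times p$ coefficients has a symbol of rank $q$ at some $\zeta$. Then it maps $(r+1)$-jets onto $r$-jets at $0$, for every $r$.*

*Proof.* Change coordinates linearly so that $\zeta=dx_1$, and let $S$ be a right inverse of $C_1(0)$. For $|\gamma|\le r$ and $y\in\mathbb R^q$, apply the operator to $x_1x^\gamma Sy/(\gamma_1+1)$. The result is $x^\gamma y$ plus terms that have higher degree, or the same degree and a larger exponent of $x_1$. These images form a triangular spanning family. ∎

**Lemma 2.** *Let $M>N$ and $r+1\ge3nM$. Let $\theta$ range over a Euclidean space. Let $\hat\theta$ consist of the $(r+1)$-jets of $N$ scalar functions of $n$ variables, together with $2M$ polynomials of degree at most $r$ in fewer than $n$ variables. Let $G(\theta,\hat\theta)$ be smooth on an open set, with values in the $M$-tuples of $r$-jets in $n$ variables. Then the set of $\theta$ for which $G$ has a zero $(\theta,\hat\theta)$ with surjective differential is σ-compact and null.*

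*Proof.* Put $J_r=\binom{n+r}{r}$. We have

$$\dim\hat\theta\le NJ_{r+1}+2M\binom{n-1+r}{r}\le J_r\Big(N+\frac{(N+2M)n}{r+1}\Big)<MJ_r .$$

The zeros in question form a manifold of dimension $\dim\theta+\dim\hat\theta-MJ_r<\dim\theta$. Its projection is σ-compact and null. ∎

**Lemma 3.** *Let $w$ be a block of dimension $d$, and let $z_0,\dots,z_d$ be distinct blocks on the other side of $A\times B$. For generic encoders, every local factorization with $\hat E_{z_j}=E_{z_j}$ on $O$ for all $j$ has $\hat E_w=E_w$ on $O$.*

*Proof.* We treat $w=v\in A$. The other case follows by exchanging $\alpha$ and $\beta$.

Near any point of $O$, we have $\hat f_{z_j}=h_j\circ f_{z_j}$ for a local diffeomorphism $h_j$. Absorbing $h_j$ and $\log|\det Dh_j|$ into $\hat u'_{vz_j}$, we may take $\hat f_{z_j}=f_{z_j}$ in (5).

Apply Lemma 2 with $M=d+1$ and $N=d$. Let $\theta$ be the $(r+1)$-jet of the true encoders. Let $\hat\theta$ consist of the jet of $\hat f_v$ and the degree-$r$ Taylor polynomials of the $\hat u_{vz_j}$ and $\hat u'_{vz_j}$ at the encoded point. Let $G_j$ be the difference of the two sides of (5) for the task $(v,z_j)$, to order $r$.

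Suppose $\hat E_v(0)\ne E_v(0)$, and choose $\zeta\in E_v\setminus\hat E_v$. Varying $f_{z_j}$, which now occurs on both sides, changes only $G_j$. By (6), the symbol of this variation is

$$\beta_{vz_j}(\zeta)-\hat\beta_{vz_j}(\zeta)=-\hat\beta_{vz_j}(\zeta)\ne0.$$

Lemma 1 shows that $DG$ is surjective, so $\theta$ lies in the null set of Lemma 2. For generic encoders, $\hat E_v=E_v$ therefore holds on a dense subset of $O$. By continuity it holds on all of $O$. ∎

We now prove the theorem. Every null set below is σ-compact, and $\mathcal N$ is their finite union after pulling back to a common jet order.

**Step 1: General position.** For $v\in A$ and $b\in B$, let $\Delta_{vb}(\zeta)$ be the determinant of the $k$ vectors $\alpha_{vb'}(\zeta)$ with $b'\in B\setminus\{b\}$. Its value at the first row of $Df_b$ is a rational function of the Jacobians. This value is nonzero in (7) when $\mu_b=0$ and the other $\mu_{b'}$ form a basis. Hence, outside a null set of 1-jets,

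$$\Delta_{vb}\text{ does not vanish identically on }E_b\qquad\text{for all }v\in A,\ b\in B. \tag{8}$$

**Step 2: The contexts are identified.** Apply Lemma 2 to all the equations (5) to order $r$. Now $\hat\theta$ contains the jets of all estimated blocks and the Taylor polynomials of all $\hat u_{vb},\hat u'_{vb}$. Thus

$$M=(k+1)|A|,\qquad N=k|A|+(k+1)k',$$

and $M>N$ is exactly Assumption 2.

Consider a zero of $G$ at which (8) holds and $\hat E_b\ne E_b$ for some $b\in B$. We claim that $DG$ is surjective there.

Fix $v\in A$. Since $E_b\cap\hat E_b$ is a proper subspace of $E_b$, (8) gives a vector $\zeta\in E_b\setminus\hat E_b$ with $\Delta_{vb}(\zeta)\ne0$. Varying the pair $(f_v,\hat f_v)$ changes only the $k+1$ equations that contain $v$. At $\zeta$, the symbol of this variation has rows

$$\big(\alpha_{vb'}(\zeta),\,-\hat\alpha_{vb'}(\zeta)\big),\qquad b'\in B.$$

The $k$ rows with $b'\ne b$ have independent first halves. The row with $b'=b$ has zero first half and nonzero second half. So the symbol has rank $k+1$, and by Lemma 1 these variations reach all $r$-jets of the equations containing $v$. This holds for every $v$, which proves the claim.

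By Lemma 2, such a zero exists only for a null set of true jets. For generic encoders, density and continuity give $\hat E_b=E_b$ on $O$ for all $b\in B$.

**Step 3: The words are identified.** Since $|B|=k+1$, Lemma 3 gives $\hat E_v=E_v$ on $O$ for every $v\in A$.

**Step 4: From local to block-wise identifiability.** Take a model that fits $T$. In each task $l$, evaluate its transition density at $o_{t-1}=F_l^{-1}(s^\ast)$ and $a_{t-1}=a^\ast$. This gives (3) on $O=\mathbb R^n$, so $\hat E_v=E_v$ everywhere for each locally identifiable word $v$.

In the coordinates $F_l$ of a task containing $v$, the map $f_v$ is a coordinate projection. Its fibers are connected, so $\hat f_v$ is constant on them and $\hat f_v=h_v\circ f_v$ with $h_v$ smooth. Exchanging the two models gives a smooth inverse of $h_v$. ∎

### A.4 Proof of Theorem 2

Write $\tau=x_{k+1}$ and $H=\{\tau=0\}$, so that $\zeta_0=d\tau$.

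We use the Cauchy–Kovalevskaya theorem (Folland, 1995, Chapter 1). Suppose a system expresses $\partial_\tau^dZ$ as an analytic function of $x$ and the other derivatives of $Z$ of order at most $d$. Prescribe analytic data $Z,\dots,\partial_\tau^{d-1}Z$ on $H$, whose derivatives at $0$ lie in the domain of that function. Then there is an analytic solution near $0$.

Our systems will be analytic equations that have a known solution, and whose derivative with respect to $\partial_\tau^dZ$ has full row rank at that solution. To *complete* such a system, append linear equations in $\partial_\tau^dZ$, satisfied by the known solution, so that this derivative becomes invertible. The analytic implicit function theorem then gives the required form near the known solution.

**Part 1.** If $v$ occurs in no task, there is nothing to prove. Otherwise, take independent vectors $\mu_b$ in (7) for its at most $k$ contexts. This shows that, at a generic 1-jet, the $\alpha_{vb}(\zeta_0)$ are independent and $\zeta_0\notin E_v$.

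Keep all other encoders and all densities unchanged. By (6), the system

$$\Lambda(\hat f_v,f_b;u_v,u_b)=L_{vb}$$

has full row rank in $\partial_\tau\hat f_v$. Complete it, and for small $\varepsilon>0$ solve it with the data

$$\hat f_v=f_v(0)+(1+\varepsilon)\big(f_v-f_v(0)\big)\quad\text{on }H.$$

The solution gives a local factorization.

Suppose $\hat E_v(0)=E_v(0)$, so that $D\hat f_v(0)=Q\,Df_v(0)$ for some matrix $Q$. Since $\zeta_0\notin E_v$, the restriction of $Df_v(0)$ to $H$ has rank $k$. Hence $Q=(1+\varepsilon)I$. Each equation at $0$ then reads $k\log(1+\varepsilon)=0$, a contradiction.

**Part 2.** Now $|A|=(k+1)k'$. We introduce a volume-preserving change of coordinates as an additional unknown.

**Step 1: A matrix of full row rank.** Define a matrix $\mathcal M$ with one group of columns for each block and $n$ further columns. Row $(v,b)$ contains $\alpha_{vb}(\zeta_0)$ in the columns of $v$, $\beta_{vb}(\zeta_0)$ in those of $b$, and $-dL_{vb}(0)$ in the last $n$ columns. One more row contains $\zeta_0$ in the last $n$ columns. All other entries are zero.

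We construct a 2-jet at which these rows are independent. Take the context Jacobians from (7), with the $\mu_b$ spanning $\mathbb R^k$ and summing to zero. Let

$$Y=\Big\{y\in\prod_bE_b:\ \sum_by_b\in\mathbb R\zeta_0\Big\},\qquad Y_1=\Big\{y\in Y:\ \sum_by_b=(k+1)\zeta_0\Big\}.$$

Then $\dim Y\ge(k+1)k'-(n-1)$. The first rows of the $Df_b$ form a point $y^0\in Y_1$, and every neighborhood of $y^0$ in $Y_1$ spans $Y$.

For $y\in Y_1$ near $y^0$, the $k+1$ vectors $\zeta_0-y_b$ sum to zero and span a $k$-dimensional complement of every $E_b$. For each $v\in A$, choose such a point $y^v$ and let $E_v$ be this span. Then $\beta_{vb}(\zeta_0)Df_b=y^v_b$. Up to scale, the only linear relation among the $\alpha_{vb}(\zeta_0)$, $b\in B$, is that their sum is zero.

A dependence among the rows of $\mathcal M$ therefore gives all rows $(v,b)$ with the same $v$ a common coefficient $\rho_v$. It satisfies

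$$\sum_v\rho_vy^v=0,\qquad\sum_v\rho_v\gamma_v\in\mathbb R\zeta_0,\qquad\text{where }\gamma_v=\sum_bdL_{vb}(0). \tag{9}$$

For a row vector $\lambda$ and $e\in\mathbb R^k$, adding $\frac12(\lambda x)^2e$ to $f_v$ adds $\big(\sum_b\alpha_{vb}(\lambda)e\big)\lambda$ to $\gamma_v$. The linear map $\sum_b\alpha_{vb}$ is nonzero on $E_v$, so the vectors $\lambda$ outside its kernel span $\mathbb R^n$. Thus the Hessian of $f_v$ can give $\gamma_v$ any value.

The possible pairs $(y^v,\gamma_v\bmod\zeta_0)$ consequently span $Y\oplus\mathbb R^n/\mathbb R\zeta_0$, whose dimension is at least $|A|$. Choose the $|A|$ pairs to be independent. Then (9) forces every $\rho_v=0$, and $\mathcal M$ has full row rank.

This construction works for any values of the encoders at $0$. With those values fixed, $\mathcal M$ is rational in the first and second derivatives. By Fubini's theorem, it has full row rank outside a σ-compact null set of 2-jets. We work at a point where this holds and where $\zeta_0\notin E_w$ for all blocks $w$.

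**Step 2: A family of local factorizations.** Take as unknowns maps $\tilde f_w$, one for each block, and a map $\chi$ with values in $\mathbb R^n$. Put $\Psi=\partial_\tau\chi$ and consider

$$\Gamma_{vb}:=\Lambda(\tilde f_v,\tilde f_b;u_v,u_b)-L_{vb}\circ\Psi=0,\qquad\det D\Psi=1. \tag{10}$$

The known solution has $\tilde f=f$, $\Psi=\mathrm{id}$ and $\chi|_H=0$. By the chain rule, any solution gives a local factorization $\hat f_w=\tilde f_w\circ\Psi^{-1}$ near $\Psi(0)$, with the true latent densities.

Fix $r$. Prescribe $\chi|_H=0$ and $\tilde f_w|_H=f_w|_H+q_w$, where the $q_w$ are polynomial maps of degree at most $r+1$ with small coefficients. The derivative of $\Gamma$ with respect to $(\partial_\tau\tilde f,\partial_\tau\chi)$ consists of the rows $(v,b)$ of $\mathcal M$. The implicit function theorem therefore supplies analytic data $(\partial_\tau\tilde f,\partial_\tau\chi)|_H$ with $\Gamma|_H=0$. They depend analytically on $q$ and equal the known data at $q=0$.

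Now consider the second-order system $\partial_\tau\Gamma=0$, $\det D\Psi=1$. Its derivative with respect to $(\partial_\tau^2\tilde f,\partial_\tau^2\chi)$ at the known solution is $\mathcal M$. Complete it and solve it with the data above. Since $\Gamma|_H=0$, this solves (10) for every sufficiently small $q$.

**Step 3: Some member of the family is wrong.** For a block $w$ of dimension $d$, define the closed form

$$\omega_w=e^{u_w\circ f_w}\,df_w^{(1)}\wedge\dots\wedge df_w^{(d)}.$$

Define $\hat\omega_w$ and $\tilde\omega_w=\Psi^\ast\hat\omega_w$ in the same way. For small $q$, the factorization gives $\hat\omega_v\wedge\hat\omega_b=\omega_v\wedge\omega_b$.

Suppose every member of the family has $\hat E_w=E_w$ for all blocks. Then $\hat\omega_w=\kappa_w\omega_w$ for functions $\kappa_w$, and closedness gives $d\kappa_w\in E_w$. Since $\kappa_v\kappa_b=1$ and $E_v\cap E_b=0$, the $\kappa_w$ are locally constant. Thus, near $0$,

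$$\tilde\omega_w|_H=\kappa_w\,(\Psi|_H)^\ast\omega_w\qquad\text{for all }w. \tag{11}$$

The number of blocks is $W=(k+1)(k'+1)>n$. The $r$-jets of the right sides of (11) depend smoothly on the constants $\kappa_w$ and the $(r+1)$-jet of $\Psi|_H$. These are $W+n\binom{n+r}{n-1}$ parameters.

Since $\zeta_0\notin E_w$, some coefficient of $\omega_w|_H$ is nonzero at $0$. The corresponding coefficient of $\tilde\omega_w|_H$ is a Jacobian minor times a positive factor. Its linearization in $q_w$ is a scalar first-order operator with nonzero symbol. By Lemma 1 on $H$ and the submersion theorem, the $r$-jets of these $W$ coefficients fill an open set of dimension $W\binom{n-1+r}{n-1}$.

Since $W>n$, this dimension exceeds the number of parameters for large $r$, a contradiction. Some local factorization therefore has $\hat E_w\ne E_w$ for some block $w$.

Finally, $|A|\ge k'+1$. If all words of $A$ were locally identifiable, Lemma 3 would identify all contexts too. So some word of $A$ is not locally identifiable. ∎

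### A.5 Proof of Theorem 3

Theorem 1, applied to each slot, gives $\hat f_v=h_v\circ f_v$ for every word. Put $h_l=h_{l_1}\times\dots\times h_{l_m}$, so that $\hat F_l=h_l\circ F_l$. Taking marginals shows that the model fits $l$ exactly when

$$\hat p_{l_i}(\cdot\mid\hat s,a)=(h_{l_i})_\ast\,p_{l_i}(\cdot\mid h_l^{-1}\hat s,a)\qquad\text{for all }i,\hat s,a, \tag{12}$$

where the star denotes push-forward.

**Step 1: Aligning the words of one slot.** Let $v,v'\in V_j$, and let $w$ occur in a context $b\in B_j$. Apply (12) to the word $w$ in the training tasks $(v,b)$ and $(v',b)$. The left sides agree, so $w$ confuses $h_v^{-1}(\hat c)$ and $h_{v'}^{-1}(\hat c)$ for every $\hat c$. By hypothesis, every word outside $V_j$ confuses these pairs.

**Step 2: Passing to an unseen task.** Given any task $l$ and slot $i$, choose $l'\in T$ with $l'_i=l_i$. The states $h_l^{-1}\hat s$ and $h_{l'}^{-1}\hat s$ agree in block $i$. In every other block they form a pair confused by $l_i$. Changing one block at a time gives

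$$p_{l_i}(\cdot\mid h_l^{-1}\hat s,a)=p_{l_i}(\cdot\mid h_{l'}^{-1}\hat s,a).$$

Thus (12) for $l'$ and slot $i$ implies (12) for $l$ and slot $i$. This holds for every $i$, so the model fits $l$. ∎
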